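# A class of linear complementarity problems solvable in expected polynomial time without a known covering vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu showed that Lemke's algorithm solves a linear complementarity problem (LCP) in at most rank(M) iterations if it is supplied with an extended n-step vector. We introduce the *defect* of a covering vector, which is zero exactly for extended n-step vectors. For rational data with a completely-Q or copositive-plus matrix, we process the LCP in expected time polynomial in the input length and in the defect and bit size of any fixed or random covering vector. That vector need not be known. In particular, a **P**-matrix LCP is solvable in expected polynomial time whenever some fixed or random covering vector of polynomial bit size makes Lemke's algorithm polynomial on every right-hand side. We also obtain expected polynomial time for all principal pivot transforms of extended n-step **P**₀-matrices.

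## 1. Introduction

For a matrix $M$ of order $n$ and a vector $q$, the problem $\mathrm{LCP}(q,M)$ asks for $w,z\in\mathbb R^n$ with

$$w=q+Mz,\qquad w,z\ge 0,\qquad w^Tz=0 .$$

It is NP-complete [3], but a well-chosen covering vector can make Lemke's algorithm [10] fast. Pang and Chandrasekaran [13] showed this for nondegenerate matrices with an n-step vector. Chu [2] removed nondegeneracy by means of extended n-step (ENS) vectors. Adler, Cottle and Pang [1] found further classes with monotone pivot paths, and Pang and Han [14] treated quadratic programs with bounded variables. In these results the vector is supplied, or is computed from the structure of $M$. For instance, a **P**-matrix has a strict n-step vector exactly when its transpose is hidden Minkowski [12, 13], and linear programming then finds one.

In this paper the path need not be monotone and the vector need not be available. We measure the failure of the ENS conditions by a number called the defect, and give one randomized algorithm that competes with every covering vector, fixed or random, in terms of its defect and bit size (Theorem 6). It processes the LCP when $M$ is completely-Q or copositive-plus. Chu's class is the case of defect zero. For **P**-matrices the defect is at most the worst-case iteration count, so any polynomial bound for Lemke's algorithm, attained with vectors of polynomial bit size, can be used without knowing the vectors.

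The closest result of this kind is due to E.-Nagy and Végh [7]; see also [11]. They solve sufficient LCPs in time polynomial in the input length and the least handicap over all diagonal scalings. There, a failed interior point run yields a valid cut for a convex set of good scalings. Our setting allows matrices that are not sufficient, and it presents a different difficulty. A vector of positive defect violates some ENS inequalities, so an inequality met on a failed run need not be a valid cut. We show that one drawn at random from a long, randomly perturbed path is nearly valid on average (Lemma 10).

Several ingredients are borrowed. Rescaling after a long randomized pivot path is the idea of Kelner and Spielman [9]. Counting crossings of a fan by random segments, and travelling through a random intermediate point, follow Dadush and Hähnle [5]. Our outer loop adapts the higher-rank rescaling of Dadush, Végh and Zambelli [6] and Hoberg and Rothvoss [8], including the dimension reduction of [6].

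Section 2 collects background, and Section 3 defines the defect. Section 4 proves the main theorem. Section 5 treats the parametric algorithm, where the right starting basis may be unknown as well.

## 2. Background

### 2.1. Notation and conventions

We take $n\ge2$. After clearing denominators, $M$ and $q$ are integral, and $L$ is their encoding length. We write $e$ for the vector of ones, $e_i$ for the unit vectors, $|x|$ for the Euclidean norm, and $s^-=\max\{-s,0\}$. The complementary matrix $C_\alpha$ has columns $-M_{\cdot j}$ for $j\in\alpha$ and $e_j$ for $j\notin\alpha$.

The classes $\mathbf P$ and $\mathbf P_0$ consist of the matrices with positive and nonnegative principal minors, respectively. The completely-Q, or strictly semimonotone, matrices form the class $\overline{\mathbf Q}\supseteq\mathbf P$. We use the following facts from [4].

- If $M\in\mathbf P$, then $\mathrm{LCP}(x,M)$ has exactly one solution for every $x$.
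- If $M\in\overline{\mathbf Q}$, then $\mathrm{LCP}(0,M)$ has only the zero solution, and Lemke's algorithm finds a solution for every right-hand side and every positive covering vector.
- If $M$ is copositive-plus, then termination of Lemke's algorithm on a ray proves that there is no solution.
- A principal pivot transform (PPT) exchanges $w_j$ and $z_j$ for $j$ in a set $\alpha$, and acts on right-hand sides by $C_\alpha^{-1}$. It preserves $\mathbf P$ and $\mathbf P_0$.

Call $x\in\mathbb R^n$ *generic* if $a^Tx\neq0$ for every nonzero rational $a$. Such points are dense. If $x$ is generic and $d$ is rational, then $x+\lambda d$ is generic for all but countably many $\lambda$, and it never lies in the span of $n-2$ rational vectors.

For rational $q$ and transcendental $\eta>0$, the point $q^\eta=q+(\eta,\eta^2,\dots,\eta^n)^T$ is generic. All pivoting is lexicographic; that is, it makes the choices that would be made for $q^\eta$ with $\eta$ small. One $\eta$ serves for any finite collection of runs. The only exception is that the artificial variable $z_0$ of Lemke's system

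$$w=q+z_0d+Mz,\qquad w,z,z_0\ge0,$$

leaves the basis whenever it ties in the ratio test. Hence $z_0>0$ at every almost complementary basis visited, and these bases form an initial part of the nondegenerate path for $q^\eta$. We count one iteration for each of them.

A *random vector* $\pi$ will always take finitely many values, all nonzero and integral. A fixed vector is a special case. We let $\operatorname{size}(\pi)$ be the least integer $\ell$ such that always $|\pi|\le2^\ell$.

### 2.2. The extended n-step property

A vector $p>0$ is an *ENS vector* for $M$ if $p_\gamma\in\operatorname{pos}M_{\gamma\gamma}$ for all $\gamma\subseteq\{1,\dots,n\}$. By [2, Theorem 8], this is equivalent to requiring $M_{\gamma\gamma}^{-1}p_\gamma\ge0$ when $M_{\gamma\gamma}$ is nonsingular, and $\operatorname{rank}(M_{\gamma\gamma}\mid p_\gamma)<|\gamma|$ when it is singular.

**Theorem 1** ([2, Theorem 12 and Corollary 13]). *If $p$ is an ENS vector for $M$, then $M\in\overline{\mathbf Q}$, and Lemke's algorithm with covering vector $p$ solves $\mathrm{LCP}(x,M)$ within $\operatorname{rank}(M)$ iterations for every $x\in\mathbb R^n$.*

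## 3. The defect of a covering vector

For $t\in\gamma\subseteq\{1,\dots,n\}$, define the integer vector $a=a(\gamma,t)$ by

$$a^Tx=(\operatorname{adj}(M_{\gamma\gamma})\,x_\gamma)_t .$$

This is the determinant of $M_{\gamma\gamma}$ with column $t$ replaced by $x_\gamma$. If $a\ne0$, then

$$W(\gamma,t)=\{w-Mz:\ w,z\ge0,\ w_\gamma=0,\ z_j=0\text{ for }j\notin\gamma\setminus\{t\}\}$$

is an $(n-1)$-dimensional cone in $a^\perp$. We call it a *wall* with *normal* $a$. Walls with different labels are counted separately, and there are at most $n2^n$ of them. Note that $a(\{t\},t)=e_t$.

Suppose Lemke's algorithm visits the basis $(z_0,z_{\gamma\setminus\{t\}},w_{\bar\gamma})$. Then $a^Td\neq0$, because the basis matrix is nonsingular. Both $q+\mathbb R_+d$ and $q^\eta+\mathbb R_+d$ meet $W(\gamma,t)$, and

$$a^Tq=-z_0\,a^Td\ne0. \tag{1}$$

Different iterations give different walls.

**Definition 2.** A vector $p$ *violates* $W(\gamma,t)$ if $a^Tp\ne0$ and $(a^Tp)\det M_{\gamma\gamma}\le0$. The *defect* of a random vector $\pi$ is

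$$\operatorname{def}(M,\pi)=\sup_{x\text{ generic}}\mathbb E\,\#\{\text{walls that are violated by }\pi\text{ and meet }x+\mathbb R_+\pi\}.$$

The *crossing number* $\operatorname{cr}(M,\pi)$ is defined in the same way, counting all walls that meet the ray.

Thus the defect counts only those violated ENS conditions whose walls meet a single ray.

**Theorem 3.**

(i) *A positive integer vector $p$ is an ENS vector if and only if $\operatorname{def}(M,p)=0$. If $M$ has an ENS vector, then it has an integral one of size polynomial in $L$.*

(ii) *Let $M\in\mathbf P$ and $\pi>0$. Suppose that for every $x\in\mathbb R^n$, Lemke's algorithm with covering vector $\pi$ takes at most $K$ iterations in expectation on $\mathrm{LCP}(x,M)$. Then $\operatorname{def}(M,\pi)\le\operatorname{cr}(M,\pi)\le K$.*

*Proof.* (i) If $p$ violates $W$, then $W-\mathbb R_+p$ has interior points, and hence generic ones. So the defect is zero exactly when no wall is violated. For nonsingular $M_{\gamma\gamma}$ this means $M_{\gamma\gamma}^{-1}p_\gamma\ge0$. For singular $M_{\gamma\gamma}$ it means that all maximal minors of $(M_{\gamma\gamma}\mid p_\gamma)$ vanish. These are the ENS conditions. Together with $p\ge e$ they form a system of linear inequalities, each of polynomial encoding length. If solvable, such a system has a rational solution of polynomial length [15, Chapter 10], and we clear its denominators.

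(ii) Let $x$ be generic, let $p$ be a value of $\pi$, and suppose $x+\lambda p\in W(\gamma,t)$ with $\lambda\ge0$. By genericity, $\lambda$ and all $n-1$ coefficients representing this point in the wall are positive. We obtain a solution of $\mathrm{LCP}(x+\lambda p,M)$ in which $(w_t,z_t)$ is the only vanishing pair. This solution determines $(\gamma,t)$.

Lemke's path for $x$, including its primary ray, is a curve of solutions along which $z_0$ runs from $\infty$ to $0$. By uniqueness it contains the solution just found, which is therefore one of its almost complementary vertices. So the number of walls met is at most the number of iterations. □

The next theorem applies to every matrix. For $v=0$ it gives the iteration bound of Theorem 1.

**Theorem 4.** *Let $r=\operatorname{rank}(M)$ and let $d>0$ be rational. If $d$ violates $v$ of the walls of the first $k$ iterations of Lemke's algorithm with covering vector $d$, then*

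$$k\le r+(2r+1)v .$$

*In particular, a random covering vector $\pi>0$ needs at most $r+(2r+1)\operatorname{def}(M,\pi)$ iterations in expectation.*

*Proof.* Work on the path for $q^\eta$. Call the basis labelled $(\gamma,t)$ a *rise* if $z_t$ is its driving variable, and a *fall* if $w_t$ is. The first basis is a rise. If the wall is not violated, then $a^Td\ne0$ shows that $M_{\gamma\gamma}$ is nonsingular and $(M_{\gamma\gamma}^{-1}d_\gamma)_t>0$.

Suppose a rise $(\gamma,t)$ is followed by a fall, which must have the form $(\gamma,s)$. On the edge between them $z_t$ increases and $z_s$ decreases. If neither wall were violated, then on that edge

$$z_\gamma=-M_{\gamma\gamma}^{-1}q^\eta_\gamma-z_0M_{\gamma\gamma}^{-1}d_\gamma,$$

and $z_s,z_t$ would move in the same direction. So each such pair contains a violated wall.

These pairs are disjoint, so the sequence has at most $2v+1$ maximal runs of rises or of falls. Within a run $|\gamma|$ is strictly monotone, and an unviolated wall has $1\le|\gamma|\le r$. Hence $k\le v+(2v+1)r$. The last assertion follows by taking $x=q^\eta$ in Definition 2. □

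**Remark 5.** The following family separates small defect from the ENS property and from small optimized handicap. Let $n\ge3$, let $c\ge2$ be an integer, and let $(Mz)_i=z_i+cz_{i+1}$ with indices modulo $n$. Then $M\in\overline{\mathbf Q}$. It lies in $\mathbf P$ for odd $n$ and outside $\mathbf P_0$ for even $n$.

There is no ENS vector, since one would satisfy $p_i\ge cp_{i+1}$ for all $i$. Any positive diagonal $D$ has $D_{ii}\ge D_{i+1,i+1}$ for some $i$, and the vector $e_i-e_{i+1}$ shows that $DM$ has handicap at least $(c-2)/4$ in the sense of [7].

On the other hand, every $\pi$ has defect at most $3n^2$. Each normal is a multiple of some $\sum_{j=0}^{k-1}(-c)^je_{t+j}$ with $1\le k\le n$, so a ray from a generic point meets walls in at most $n^2$ points. As in the proof of Theorem 3, different walls through one such point give different solutions. Solutions correspond to fixed points of a composition of $n$ maps $s\mapsto\max\{0,c_i-cs\}$. This composition has slope $(-c)^n$ on one interval and is constant on either side, so it has at most three fixed points.

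## 4. Polynomial termination of Lemke's method with an unknown vector

**Theorem 6.** *There is a randomized algorithm that, given only $M$ and $q$, returns a rational covering vector $d>0$ and a complete run of Lemke's algorithm on $\mathrm{LCP}(q,M)$ with that vector. For every random vector $\pi>0$, its expected running time is bounded by a fixed polynomial in*

$$L+\operatorname{size}(\pi)+\operatorname{def}(M,\pi).$$

*If $M\in\overline{\mathbf Q}$, the run ends with a solution. If $M$ is copositive-plus, it ends with a solution or proves that there is none.*

### 4.1. The algorithm

Call an integer $b\ge n$ *admissible* if $n2^n$, $|q|$ and the lengths of all normals are at most $2^b$. Hadamard's inequality gives an admissible $b_0$ that is polynomial in $L$. For admissible $b$ put

$$R=100nb,\quad T=48n^2R^2,\quad \varepsilon=\frac1{8nR},\quad \delta=\frac{\varepsilon}{16n^2},\quad \rho=12nR+2,\quad H=\frac{2^{R+2b}}{\delta}.$$

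A *state* consists of a rational subspace $V$, a rational symmetric matrix $\Gamma\succeq I$, and a rational point $y\in V$. We write

$$\|x\|=(x^T\Gamma x)^{1/2},\qquad \|a\|_*=\max\{a^Tx:\ x\in V,\ \|x\|\le1\}.$$

Let $a^\sharp\in V$ be the vector with $x^T\Gamma a^\sharp=a^Tx$ for all $x\in V$. Then $\|a^\sharp\|=\|a\|_*$.

A *trial vector* is drawn as follows. Compute a rational $\Gamma$-orthogonal basis $v_1,\dots,v_k$ of $V$ with $1/(2n)<\|v_j\|\le1/n$. Let $D$ be a common denominator of the vectors $\Gamma v_j/\|v_j\|^2$, and put $G=DH$. Set

$$d=y+\sum_j g_jv_j, \tag{2}$$

where the $g_j$ are independent and uniform on $\{1/G,2/G,\dots,1\}$. Then $\|d-y\|\le1$. For every integer vector $p\in V$, the coordinates of $p/H$ in this basis are multiples of $1/G$.

From the encodings of $y$, $G$ and the $v_j$, compute an integer $\Lambda\ge b$ such that $2^{-\Lambda}\le|a^Td|\le2^\Lambda$ for every normal $a$ and every possible $d$ with $a^Td\ne0$. Put

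$$J=[2^{-4\Lambda},2^{4\Lambda}],\qquad N=\frac8\varepsilon\Bigl(1+\frac{6\Lambda\rho b}{\delta}\Bigr).$$

Note that $\int_J d\lambda/\lambda\le6\Lambda$. Let $u\in\{q,e\}$, let $\eta$ be small, and let $W$ have normal $a$. Then

$$a^Tu\ne0,\quad u^\eta+\lambda d\in W,\quad\lambda\ge0\qquad\Longrightarrow\qquad\lambda\in J, \tag{3}$$

because $\lambda=|a^Tu^\eta|/|a^Td|$ and $1/2\le|a^Tu^\eta|\le2\cdot4^b$.

A *test* is a procedure that receives $d$ and $N$. It either *succeeds* or returns a vector $a$, equal to a normal up to sign, with $a^Td\le0$. We shall use two different tests in the following scheme.

**Algorithm 7.**

**Step 0.** (*Initialization.*) Set $V=\mathbb R^n$.

**Step 1.** (*Stage.*) If $V=\{0\}$, give up. Otherwise set $\Gamma=I$, carry out Step 2 a total of $R$ times, and go to Step 3.

**Step 2.** (*Round.*) Set $y=0$. For $i=1,\dots,T$, draw $d$ by (2) and apply the test. If it succeeds, terminate. Otherwise let $a_i$ be the vector returned, and give up if $\|a_i\|_*=0$. Let $\theta_i$ be the integer power of $2$ with $1/2<\theta_i\|a_i\|_*\le1$, and add $\theta_ia_i^\sharp$ to $y$. After the $T$ tests, add $T^{-1}\sum_i\theta_i^2a_ia_i^T$ to $\Gamma$.

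**Step 3.** (*Reduction.*) Among the vectors returned in this stage, choose one, $a$, with the largest multiplier $\theta$. Replace $V$ by $V\cap a^\perp$ and go to Step 1.

Each stage lowers $\dim V$, so at most $nRT$ tests are made.

**Lemma 8.** *For admissible $b$ the following hold.*

(i) *At all times $\|y\|\le\sqrt{3T}=12nR$.*

(ii) *For nonzero $p\in V$, a round multiplies $\|p\|^2$ by at most $2$, and also by at most*

$$1+\frac1{4nR}+\frac2T\sum_{i=1}^T\frac{(a_i^Tp)^-}{\|a_i\|_*\|p\|},$$

*where the norms are those in force during the round.*

(iii) *The multiplier in Step 3 satisfies $\theta^2>3T4^b$.*

(iv) *The values of $\Lambda$ and $N$, the encoding lengths of all numbers, and the expected time spent outside the tests are polynomial in $b$.*

*Proof.* (i) Since $a_i^Td\le0$ and $\|d-y\|\le1$, we have $\theta_ia_i^Ty\le1$. So each update increases $\|y\|^2$ by at most $3$.

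(ii) Put $u_i=\theta_ia_i^Tp/\|p\|\in[-1,1]$. The factor equals $1+T^{-1}\sum u_i^2\le2$. Moreover $u_i^2\le u_i+2u_i^-$, and for the final $y$ of the round,

$$\sum_i u_i=\frac{p^T\Gamma y}{\|p\|}\le\sqrt{3T}=\frac{T}{4nR}.$$

The second bound follows from $\theta_i\le1/\|a_i\|_*$.

(iii) For positive semidefinite $X$ we have $\det(I+X)\ge1+\operatorname{tr}X$. Thus a round multiplies the determinant of the form $\Gamma$ on $V$ by at least $1+T^{-1}\sum\theta_i^2\|a_i\|_*^2>5/4$. At the end of the stage, the largest eigenvalue of this form is at least $(5/4)^{R/n}>2^{32b}$. It is also at most $1+R\theta^24^b$. If $\theta^2\le3T4^b$, this is at most

$$1+144\cdot10^6\,n^5b^3\,16^b\le2^{28+12b}<2^{32b},$$

a contradiction.

(iv) The space $V^\perp$ is spanned by at most $n$ independent normals. Adjoining a normal $a\notin V^\perp$ gives a family whose Gram determinant is a positive integer. So the Euclidean projection of $a$ on $V$ has length at least $2^{-nb}$. With (ii), this gives

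$$2^{-nb-R/2}\le\|a\|_*\le2^b.$$

Hence the multipliers are powers of $2$ with polynomially bounded exponents. It follows that $\Gamma$ and $y=(\sum\theta_ia_i)^\sharp$ have polynomial encoding length. All other quantities come from these by rational linear algebra. Uniform random integers are obtained from random bits by rejection. □

For the analysis, draw $\pi$ independently of the algorithm. If a test returns $a$ and $\pi\in V$, define its *loss* to be

$$\frac{(a^T\pi)^-}{\|a\|_*\|\pi\|}\in[0,1].$$

In all other cases the loss is zero. Call the test *accurate for $\pi$* if:

- **(A)** whenever it returns $a$ with $a^Td=0$, every value $p$ of $\pi$ has $a^Tp\ne0$;
- **(B)** in every reachable state, its expected loss over $\pi$, $d$ and its own random choices is at most $\varepsilon$.

Since $d\in V$, condition (A) ensures that $\|a\|_*>0$ whenever $\pi\in V$.

**Lemma 9.** *If $b$ is admissible, $\operatorname{size}(\pi)\le b$, and the test is accurate for $\pi$, then Algorithm 7 succeeds with probability at least $2/3$.*

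*Proof.* Let $Z$ be the sum of all losses. The state before each test is independent of $\pi$, so $\mathbb EZ\le nRT\varepsilon=T/8$.

If the algorithm gives up, then $\pi\notin V$ at that moment. So there was a stage with $\pi\in V$ whose Step 3 chose a vector $a$ with $a^T\pi\ne0$. By integrality and Lemma 8(iii), at the end of that stage

$$\|\pi\|^2\ge\theta^2/T>3\cdot4^b\ge3|\pi|^2 .$$

At its beginning $\|\pi\|=|\pi|$. Taking logarithms in Lemma 8(ii) gives $1<\ln3\le1/(4n)+2Z/T$, so $Z>3T/8$. By Markov's inequality this has probability at most $1/3$. □

### 4.2. The averaging lemma

To establish (B), we slide the trial vector a short distance in the unknown direction $\pi$. This barely changes its distribution. A wall that is far from parallel to $\pi$ then moves quickly along the ray, and so it meets many rays of direction $\pi$. The defect limits how often this can happen.

**Lemma 10.** *Let $b$ be admissible and $\operatorname{size}(\pi)\le b$. For each value $p$ of $\pi$ let $\mathcal W(p)$ be a set of walls, and assume that for every generic $x'$,*

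$$\mathbb E\,\#\{W\in\mathcal W(\pi):\ W\text{ meets }x'+\mathbb R_+\pi\}\le b. \tag{4}$$

*Fix a reachable state and a generic $x$. For $d,p\in V$ put*

$$\Phi(d,p)=\sum_{W\in\mathcal W(p),\ W\cap(x+Jd)\ne\emptyset}\ \frac{|a_W^Tp|}{\|a_W\|_*\|p\|},$$

*where $a_W$ is the normal of $W$, and put $\Phi(d,p)=0$ for $p\notin V$. If $d$ is drawn by (2), then*

$$\mathbb E\min\{1,\Phi(d,\pi)/N\}\le\varepsilon/4 .$$

*Proof.* A wall in the sum has $a_W^Td\ne0$, since $a_W^Tx\neq0$. So the denominators are positive.

Fix a value $p\in V$ of $\pi$. Put $h=p/H$, $m=\lceil\delta/\|h\|\rceil$, and $d_s=d+sh$ for integers $0\le s<m$. Lemma 8(ii) gives $\|p\|\le2^{R/2+b}$, so $m\ge2^b$. Also $\|sh\|\le\delta$ and $\|d_s\|\le\rho$.

The coordinates of $sh$ in the basis $(v_j)$ are multiples of $1/G$ of absolute value at most $2n\delta$. Hence the laws of $d_s$ and $d$ are within total variation distance $2n^2\delta=\varepsilon/8$. Therefore

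$$\mathbb E_d\min\Bigl\{1,\frac{\Phi(d,p)}N\Bigr\}\le\frac\varepsilon8+\frac1N\,\mathbb E_d\,\frac1m\sum_{s=0}^{m-1}\Phi(d_s,p). \tag{5}$$

Now fix $d$ as well. For $W\in\mathcal W(p)$ with normal $a$, define

$$S_W=\{s:\ W\text{ meets }x+Jd_s\},\qquad I_W=\{\lambda\in J:\ W\text{ meets }x+\lambda d+\mathbb R_+p\}.$$

The set $I_W$ is an interval, because $W$ is convex.

Suppose $S_W\ne\emptyset$, and put $\omega_W=|a^Tp|/(\|a\|_*\|p\|)\le1$. Let $s\le s'$ be the extreme elements of $S_W$. Choose $\lambda,\lambda'\in J$ with $x+\lambda d_s\in W$ and $x+\lambda'd_{s'}\in W$. Then $\lambda,\lambda'\in I_W$ and

$$\lambda\,a^Td_s=\lambda'\,a^Td_{s'}=-a^Tx\ne0 .$$

For positive $\xi,\xi'$ we have $|\ln(\xi'/\xi)|\ge|\xi'-\xi|/\max\{\xi,\xi'\}$. Consequently

$$\int_{I_W}\frac{d\mu}\mu\ \ge\ \Bigl|\ln\frac{a^Td_{s'}}{a^Td_s}\Bigr|\ \ge\ \frac{(s'-s)\,|a^Th|}{\rho\|a\|_*}\ \ge\ \frac{\|h\|}\rho\,(|S_W|-1)\,\omega_W .$$

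There are at most $2^b\le m$ walls, and $m\|h\|\ge\delta$. Summing over the walls with $S_W\neq\emptyset$ gives

$$\frac1m\sum_s\Phi(d_s,p)=\frac1m\sum_W|S_W|\,\omega_W\le1+\frac\rho\delta\int_J\#\{W\in\mathcal W(p):\ W\text{ meets }x+\mu d+\mathbb R_+p\}\,\frac{d\mu}\mu .$$

Insert this bound in (5). The resulting inequality holds trivially for $p\notin V$, so we may average it over $\pi$. For each $d$, the point $x+\mu d$ is generic for almost every $\mu$, and (4) applies. We obtain

$$\mathbb E\min\Bigl\{1,\frac{\Phi(d,\pi)}N\Bigr\}\le\frac\varepsilon8+\frac1N\Bigl(1+\frac{6\Lambda\rho b}\delta\Bigr)=\frac\varepsilon4 .\qquad\square$$

### 4.3. Proof of Theorem 6

Use the following test. If $d_i\le0$ for some $i$, return $e_i$. Otherwise run Lemke's algorithm with covering vector $d$ until it terminates or has visited $N$ walls violated by $d$. In the first case the test succeeds. In the second, choose one of those $N$ walls uniformly and return its normal, signed so that $a^Td<0$. By Theorem 4 the test takes at most $n+(2n+1)N$ iterations.

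Let $\pi>0$, and let $b$ be admissible and at least $\operatorname{size}(\pi)$ and $\operatorname{def}(M,\pi)$. We check that the test is accurate. Condition (A) holds because $\pi_i>0$, and for the same reason the vectors $e_i$ returned in the initial check have zero loss.

Suppose the test returns the signed normal $a$ of a wall $W$ violated by $d$. If $a^Tp<0$, then $a^Tp$ and $a^Td$ have the same sign, so $p$ also violates $W$. By (1) and (3), $W$ meets $q^\eta+Jd$. Take $x=q^\eta$, and let $\mathcal W(p)$ be the set of walls violated by $p$. Given $d$ and $\pi$, the expected loss is then at most $\min\{1,\Phi(d,\pi)/N\}$. Hypothesis (4) is the bound on the defect, so Lemma 10 proves (B).

Finally, run Algorithm 7 with $b=b_0,b_0+1,\dots$ until it succeeds. By Lemma 8(iv), the run with parameter $b$ takes expected time polynomial in $L+b$. Once $b\ge\max\{\operatorname{size}(\pi),\operatorname{def}(M,\pi)\}$, each run succeeds with probability at least $2/3$, by Lemma 9. Summing the geometric tail gives the time bound. The last two assertions of the theorem follow from Section 2.1. □

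Theorems 3 and 6 give the following.

**Corollary 11.** *From $M$ and $q$ alone, $\mathrm{LCP}(q,M)$ can be solved in expected time polynomial in $L+\ell+K$ in each of these cases.*

(i) *$M\in\mathbf P$, and with some random covering vector of size at most $\ell$, Lemke's algorithm takes at most $K$ iterations in expectation for each right-hand side.*

(ii) *$M\in\overline{\mathbf Q}$, and some positive integer vector of size at most $\ell$ violates at most $K$ walls.*

*Every ENS matrix falls under (ii), with $K=0$ and $\ell$ polynomial in $L$.*

## 5. Polynomial termination of the parametric algorithm with an unknown direction

A PPT turns a positive covering vector into a vector that may have mixed signs. To allow for an unknown PPT, we now drop positivity. Call $\pi$ *transversal* if $a^Tp\ne0$ for every normal $a$ and every value $p$ of $\pi$.

**Theorem 12.** *There is a randomized algorithm that, given only $M\in\mathbf P$ and $q$, finds $\alpha$ with $C_\alpha^{-1}q\ge0$, and so solves $\mathrm{LCP}(q,M)$. For every transversal random vector $\pi$, its expected running time is bounded by a fixed polynomial in $L+\operatorname{size}(\pi)+\operatorname{cr}(M,\pi)$.*

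*Proof.* For a **P**-matrix, parametric principal pivoting follows the unique solution along a line with rational direction through a generic point. It makes one principal pivot at each wall crossed [4]. We use Algorithm 7 with the following test.

1. Starting from $\alpha=\emptyset$, follow the solution for $e^\eta+\lambda d$ as $\lambda$ increases from $0$ to $\infty$. The final index set $\beta$ satisfies $C_\beta^{-1}d\ge0$.
2. If $(C_\beta^{-1}d)_t=0$ for some $t$, return $a(\beta\cup\{t\},t)$. This normal is a multiple of row $t$ of $C_\beta^{-1}$, so $a^Td=0$.
3. Otherwise $\beta$ is feasible for $q^\eta+\lambda d$ when $\lambda$ is large. Follow this solution as $\lambda$ decreases, and succeed as soon as the current $\alpha$ satisfies $C_\alpha^{-1}q\ge0$.

If part 1 or part 3 makes $N$ pivots without ending, break it off. Choose one of its $N$ walls uniformly and return the normal, signed so that $a^Td<0$.

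We check that (3) applies to these walls. If a wall $W$ crossed in part 1 had $a^Te=0$, its parameter $\lambda$ would tend to $0$ with $\eta$, giving $e\in W$. This is impossible, since the only solution of $\mathrm{LCP}(e,M)$ has $w=e$. In part 3, a pivot at $\lambda\le0$, or at a wall with $a^Tq=0$, would in the limit put $q$ in the cone being left. The test would then have succeeded before that pivot.

Let $b$ be admissible and at least $\operatorname{size}(\pi)$ and $\operatorname{cr}(M,\pi)$. Transversality gives (A). It also shows that $\pi\notin V$ whenever $V\ne\mathbb R^n$, in which case the loss is zero.

Suppose $V=\mathbb R^n$. Each normal satisfies $a^Td=0$ with probability at most $1/G$, so part 2 contributes at most $2^b/G\le\varepsilon/4$ to the expected loss. Apply Lemma 10 with $\mathcal W(p)$ the set of all walls, first for $x=e^\eta$ and then for $x=q^\eta$. It shows that parts 1 and 3 contribute at most $\varepsilon/4$ each. Thus (B) holds, and the proof ends as in Section 4.3. □

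**Corollary 13.** *Suppose $M$ is a PPT of a $\mathbf P_0$-matrix $M'$ that has an ENS vector. Then a solution of $\mathrm{LCP}(q,M)$ can be found in expected time polynomial in $L$, without knowing $M'$ or the vector.*

*Proof.* For $A\in\mathbf P_0$ and rational $0<\tau<1$, put $A_\tau=(I+\tau A)^{-1}(A+\tau I)$. The equation $w=(I+\tau A)^{-1}q+A_\tau z$ is equivalent to

$$w-\tau z=q+A(z-\tau w). \tag{6}$$

The substitution in (6) commutes with exchanging $w_j$ and $z_j$. Hence $M_\tau$ is a PPT of $M'_\tau$.

Since $M'$ is also a PPT of $M$, it has polynomial encoding length. By Theorem 3(i) it has an integral ENS vector $p$ of polynomial size. Let $B_\gamma$ have columns $M'_{\cdot j}+\tau e_j$ for $j\in\gamma$, and $e_j+\tau M'_{\cdot j}$ for $j\notin\gamma$.

By multilinearity, $\det B_\gamma$ is a combination, with positive coefficients, of all principal minors of $M'$, including the empty one. So it is positive. If column $t$ is replaced by $p$, the determinant becomes such a combination of the numbers $(\operatorname{adj}(M'_{\beta\beta})p_\beta)_t$ with $\beta\ni t$. These are nonnegative, because $p_\beta\in\operatorname{pos}M'_{\beta\beta}$ and $\det M'_{\beta\beta}\ge0$. One of them is $p_t>0$. By Cramer's rule, $B_\gamma^{-1}p>0$ for all $\gamma$.

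The matrix $B_\emptyset^{-1}B_\gamma$ has the columns of $M'_\tau$ on $\gamma$ and those of $I$ elsewhere. Therefore $M'_\tau\in\mathbf P$, and $B_\emptyset^{-1}p$ is, after scaling to integers, a transversal ENS vector for it. Its crossing number is at most $n$ by Theorems 1 and 3(ii). A PPT maps walls to walls by a nonsingular rational linear map. So $M_\tau$ has a transversal vector with crossing number at most $n$, whose size is polynomial in $L$ and the length of $\tau$.

Now take $A=M$ in (6). For every complementary basis, the determinant and the numerators in Cramer's rule are integer polynomials in $\tau$. Their coefficients are bounded by a computable integer $U$ with $\log U$ polynomial in $L$. Each of them therefore has constant sign on $(0,1/(U+2)]$. Apply Theorem 12 with $\tau=1/(U+2)$. The index set $\alpha$ that it returns is feasible for (6) for all smaller $\tau>0$.

The corresponding solutions stay bounded as $\tau\to0$. Otherwise a normalized limit would be a nonzero solution of $\mathrm{LCP}(0,M)$. This would give one of $\mathrm{LCP}(0,M')$, contrary to $M'\in\overline{\mathbf Q}$. Passing to a limit point, we see that the system

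$$w=q+Mz,\qquad w,z\ge0,\qquad w_\alpha=0,\qquad z_{\bar\alpha}=0$$

is feasible. Linear programming finds a solution of it in polynomial time. □

**Remark 14.** Corollary 13 covers every rational matrix in Chu's parametric result [2, Theorem 17], which concerns ENS matrices whose PPTs have nonnegative diagonals. Indeed, such a matrix lies in $\mathbf P_0$. Let $M_{\gamma\gamma}$ be nonsingular, choose $t$ with $(M_{\gamma\gamma}^{-1}p_\gamma)_t\ne0$, and put $\alpha=\gamma\setminus\{t\}$. A nonzero left null vector of $M_{\alpha\alpha}$ would annihilate $p_\alpha$. Padded with a zero, it would also be a multiple of row $t$ of $M_{\gamma\gamma}^{-1}$, a contradiction. So $M_{\alpha\alpha}$ is nonsingular, and $\det M_{\gamma\gamma}/\det M_{\alpha\alpha}$ is a diagonal entry of a PPT. Induction gives $\det M_{\gamma\gamma}>0$.

The corollary also covers matrices with no ENS vector. For example, a single pivot on the $2\times2$ matrix of ones produces a zero diagonal entry.

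Our bounds are not strongly polynomial, and their degree is large. When an ENS vector is supplied, Theorem 1 remains the faster method. The algorithms do not recover $\pi$ or verify that it exists, and we do not claim that every **P**-matrix has a covering vector of polynomial defect. We leave open whether Theorem 6 has a deterministic counterpart.
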